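# An Irredundant Coherence Criterion for Lower Previsions, with Sharp Counts of Constraints and Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherent lower previsions on $m$ gambles over $n$ elementary events form a polytope. Quaeghebeur described it by a finite but redundant set of constraints and proposed looking for an irredundant criterion. We give one for every finite set of gambles. It generates each facet exactly once and needs neither auxiliary gambles nor a projection step. We then determine how large the polytope can be for fixed $n$. The maximum number of facets has order $m^{n-1}$ for $n\ge4$, and it is asymptotic to $\binom m{n-1}$ precisely when $n$ is even. The maximum number of extreme coherent lower previsions is $2^{\Theta(m)}$ for $n=4$ and $(m!)^{\frac12\lfloor (n-3)/2\rfloor+o(1)}$ for every $n\ge5$.

## 1 INTRODUCTION

Suppose that a subject states supremum buying prices for finitely many gambles whose payoffs depend on a finite possibility space. These prices form her lower prevision. It is coherent when the purchases she accepts cannot be combined into a sure loss, and cannot commit her to paying more for a gamble than she stated (Walley 1991, §2.5).

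The coherent price lists form a convex polytope. Quaeghebeur (2010, Definition 9) gave a criterion that generates finitely many constraints for it, from which its vertices can be computed. The criterion requires the singleton indicators to be among the gambles; if they are absent, they are added and later projected away. It also generates far more than is needed: in one of his examples, 39 of 6582 constraints are necessary. He proposed the search for an irredundant criterion, and he observed a rapid growth in the number of vertices. For $m$ gambles on $n$ elementary events, we provide

(a) a criterion that generates exactly the necessary constraints for any finite set of gambles (Theorem 1), together with the order of their maximum number and, for even $n$, its leading constant (Theorem 2); and

(b) the growth rate of the maximum number of extreme coherent lower previsions, with the exact exponent for every $n\ge5$ (Theorem 3).

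Several partial answers to (a) exist. Quaeghebeur (2015) obtains minimal descriptions of individual instances by polyhedral computation. When the gambles are the indicators of all events, coherent lower previsions are normalized exact games. For these, Studený & Kratochvíl (2022) characterized the facets, following work by Lohmann et al. (2012) and Kroupa & Studený (2019).

The closest work for general gambles concerns the cone of support vectors of polytopes with prescribed normals (McMullen 1973). Fillastre & Izmestiev (2017) study this cone and its boundary by means of circuits, and Rieger (2021) removes some of the redundancy from a finite description of it. Our Lemma 1 adapts these descriptions, and the idea of checking a cone for further normals also comes from this line of work. Theorem 1 gives a necessary and sufficient test for both kinds of circuit, without assumptions on the gambles. It also accounts for the inequalities of the probability simplex, which must hold but need not be attained.

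Regarding (b), De Bock & De Cooman (2015) relate extreme lower previsions to Minkowski indecomposable sets, which for $n=3$ are points, segments and triangles. Padrol et al. (2024) give factorial lower bounds for the related problem of counting regular triangulations. We know of no earlier matching bounds on the number of extreme coherent lower previsions for any fixed $n\ge4$.

**Overview** Section 2 derives the criterion. Section 3 applies it to two classes of gambles and then counts constraints and vertices in the worst case. The longer proofs follow the conclusions.

**Notation** The possibility space $\Omega$ has $n\ge2$ elements, and we put $d:=n-1$ and $h:=\lfloor d/2\rfloor$. The simplex of probability mass functions is $\Delta$, the indicator of $\omega$ is $I_\omega$, and $\langle p,g\rangle:=\sum_\omega p(\omega)g(\omega)$. The set of coherent lower previsions on a finite set of gambles $\mathcal K$ is $\mathcal C(\mathcal K)\subseteq\mathbb R^{\mathcal K}$, and $m:=|\mathcal K|\geq 1$.

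We assume that every gamble in $\mathcal K$ has minimum zero and maximum one. This normalization changes $\mathcal C(\mathcal K)$ only by an affine isomorphism (Quaeghebeur 2010, §2.3), and we leave it implicit in constructions.

Let $V$ be the $d$-dimensional Euclidean space of functions on $\Omega$ with sum zero. The *direction* $[g]\in V$ of a gamble is $g$ minus its arithmetic mean. The directions of the gambles in $\mathcal K$ are nonzero, and no two are positive multiples of each other. Up to positive scaling, every finite subset of $V$ with these two properties arises in this way.

Logarithms are natural. In asymptotic statements, $n$ is fixed and implied constants may depend on it.

## 2 AN IRREDUNDANT COHERENCE CRITERION

We recall coherence in terms of credal sets (§2.1), extract finitely many constraints from it (§2.2), and then select the necessary ones (§2.3).

### 2.1 COHERENCE & CREDAL SETS

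For $\mathcal J\subseteq\mathcal K$ and $b\in\mathbb R^{\mathcal J}$, define the credal set
$$\mathcal M(b):=\{p\in\Delta:\langle p,g\rangle\ge b_g\text{ for all }g\in\mathcal J\}.$$
We use the lower envelope theorem (Walley 1991, §3.3): $\underline P$ is coherent iff $\mathcal M(\underline P)\neq\emptyset$ and $\underline Pg=\min_{p\in\mathcal M(\underline P)}\langle p,g\rangle$ for all $g\in\mathcal K$. Moreover, the lower envelope of any nonempty subset of $\Delta$ is coherent.

### 2.2 TWO KINDS OF CONSTRAINT

A credal set is bounded by inequalities from gambles and by the inequalities $p(\omega)\ge0$. We therefore work with pairs $(\mathcal N,S)$, where $\mathcal N\subseteq\mathcal K$ and $S\subseteq\Omega$. The *vectors* of such a pair are the $[g]$, $g\in\mathcal N$, and the $[I_\omega]$, $\omega\in S$, counted with multiplicity. They generate a convex cone $\Gamma(\mathcal N,S)\subseteq V$.

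*Definition 1.* All coefficients $\lambda_g$ and $\mu_\omega$ below are strictly positive.

(i) Suppose that the vectors of $(\mathcal N,S)$ are linearly independent, that $f\in\mathcal K\setminus\mathcal N$, and that for a constant $c$
$$f=c+\sum_{g\in\mathcal N}\lambda_g g+\sum_{\omega\in S}\mu_\omega I_\omega .$$
Then $c+\sum_{g\in\mathcal N}\lambda_g\underline Pg\le\underline Pf$ is an *inference constraint*.

(ii) Suppose that $\mathcal N\ne\emptyset$, that the vectors of $(\mathcal N,S)$ are minimally linearly dependent, and that for a constant $c$
$$\sum_{g\in\mathcal N}\lambda_g g+\sum_{\omega\in S}\mu_\omega I_\omega=c .$$
Then $\sum_{g\in\mathcal N}\lambda_g\underline Pg\le c$, taken up to positive scaling, is a *loss constraint*. In this case $\Gamma(\mathcal N,S)$ is a linear subspace. ◁

There are finitely many such constraints, and in each of them $S\ne\Omega$.

*Lemma 1 (Sufficiency).* A lower prevision is coherent iff it satisfies all inference and loss constraints. ◁

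Take Quaeghebeur's toy example, with $\Omega=\{a,b,c\}$, $f=(1,\frac12,0)$ and $g=(0,\frac23,1)$. Its inference constraints are $\underline Pf\ge0$ and $\underline Pg\ge0$. Its loss constraints are
$$\underline Pf+\tfrac34\underline Pg\le1,\qquad \tfrac23\underline Pf+\underline Pg\le1,\qquad \underline Pf\le1,\qquad\underline Pg\le1 .$$
The last two are redundant. For instance, $\underline Pf=1$ shrinks the credal set to a point, and so it also fixes the value of the gamble $g$, which the constraint does not mention.

### 2.3 REMOVING ALL REDUNDANCY

The example suggests looking at the gambles of $\mathcal K$ that do not occur in a constraint. We call them its *spectators*. Equality in a constraint can fix the value of a spectator, or it can tie the values of two spectators together. These turn out to be the only sources of redundancy.

*Definition 2.* An inference constraint is *essential* if no spectator has its direction in $\Gamma(\mathcal N,S)$. A loss constraint is *essential* if, modulo the subspace $\Gamma(\mathcal N,S)$, the directions of the spectators are nonzero and no two are positive multiples of each other. ◁

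*Theorem 1 (Irredundant criterion).* A lower prevision on $\mathcal K$ is coherent iff it satisfies all essential constraints. The polytope $\mathcal C(\mathcal K)$ has dimension $m$, and the essential constraints correspond bijectively to its facets. ◁

Thus no smaller system of linear inequalities describes $\mathcal C(\mathcal K)$ in $\mathbb R^{\mathcal K}$. Each constraint is tested on its own, by solving linear equations and checking signs.

## 3 CONSTRAINTS & VERTICES COUNTED

We first prove two patterns that Quaeghebeur (2010, §3) found by computation (§3.1). We then treat the maximum numbers of constraints (§3.2) and vertices (§3.3 and §3.4).

### 3.1 TWO CLASSES OF GAMBLES

Let $\mathcal K$ contain all singleton indicators, and consider an essential constraint with $\omega\in S$. Then $I_\omega$ can be neither a spectator nor an element of $\mathcal N$, so the constraint is $\underline PI_\omega\ge0$. These $n$ constraints are essential, and all other essential constraints have $S=\emptyset$.

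**Singletons and their complements** Let $n\ge3$. The directions are the $\pm[I_\omega]$. A minimally dependent set of them is either an opposite pair or a choice of one sign for each $\omega$. The choices in which exactly one sign differs from the others give $2n$ essential inference constraints. The two constant choices span $V$ and give inessential loss constraints. The $n$ opposite pairs give essential loss constraints iff $n\ge4$. So there are $9$ facets for $n=3$ and $4n$ for all $n\ge4$.

**Values-based gambles** Let $n=3$, and let $\mathcal K$ consist of the $6k$ normalized gambles with values in $\{0,1/k,\dots,1\}$. Their directions form a centrally symmetric subset of the plane. No loss constraint is essential. Each gamble $f$ has one essential inference constraint with $S=\emptyset$, in which $\mathcal N$ consists of its two angular neighbors. So there are $6k+3$ facets for all $k$.

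### 3.2 THE NUMBER OF CONSTRAINTS

Let $F(m,n)$ be the maximum number of facets of $\mathcal C(\mathcal K)$. By Theorem 1, the dominant contribution comes from cones on $d$ directions that contain exactly one further direction. Whether almost all cones can be of this kind depends on parity.

*Theorem 2.* Fix $n\ge4$ and let $m\to\infty$. If $n$ is even, then $F(m,n)\sim\binom m{n-1}$. If $n$ is odd, then
$$\frac1{\mathrm e}\le\liminf\frac{F(m,n)}{\binom m{n-1}}\le\limsup\frac{F(m,n)}{\binom m{n-1}}<1 .\qquad ◁$$

### 3.3 ENCODING THE VERTICES

Let $E(m,n)$ be the maximum number of vertices of $\mathcal C(\mathcal K)$, where $n\ge4$. Theorem 2 and the Upper Bound Theorem give $\log E(m,n)\le\frac{n-2}2\,m\log m+O(m)$. For large $n$, this is about twice the true value. To improve it, we first show that a vertex is determined by about $m/2$ points of its credal set.

Given points $p_1,\dots,p_r$ and a vector $b\in\mathbb R^{\mathcal K_0}$, an *incidence* is an equation $\langle p_j,g\rangle=b_g$ with $g\in\mathcal K_0$, or an equation $p_j(\omega)=0$.

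*Lemma 2 (Certificates).* Let $\underline P$ be a vertex of $\mathcal C(\mathcal K)$. There are

- a set $\mathcal K_0\subseteq\mathcal K$ with $\mathcal M(\underline P|_{\mathcal K_0})=\mathcal M(\underline P)$,
- vertices $p_1,\dots,p_r$ of $\mathcal M(\underline P)$ with $r\le(m+1)/2$, and
- a system of at most $(d+1)m$ incidences whose only solution in $\mathbb R^{\mathcal K_0}\times(\operatorname{aff}\Delta)^r$ is $(\underline P|_{\mathcal K_0},p_1,\dots,p_r)$. ◁

Next we need a short description of where these points lie. The *sign vector* of $p\in\Delta$ with respect to $u\in\mathbb R^{\mathcal K}$ lists the signs of all $\langle p,g\rangle-u_g$ and all $p(\omega)$. Its *depth* is its number of negative entries.

*Lemma 3 (Common sign vectors).* There is an integer $\kappa=O(\log^3m)$ with the following property. Every finite set $\mathcal V\subseteq\mathcal C(\mathcal K)$ has a subset $\mathcal V'$ with $|\mathcal V'|\ge2^{-O(m)}|\mathcal V|$ whose members can be assigned vectors $u(\underline P)\ge\underline P$ such that

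- every point of $\mathcal M(\underline P)$ has depth at most $\kappa$ with respect to $u(\underline P)$, and
- the set of sign vectors of points of $\Delta$ with respect to $u(\underline P)$ is the same for all $\underline P\in\mathcal V'$. ◁

The next lemma is the bound of Clarkson & Shor (1989), in a form that allows degeneracy.

*Lemma 4 (Shallow sign vectors).* For any $u$ and any integer $\kappa\geq0$, there are $O(m^h(\kappa+1)^d)$ sign vectors of depth at most $\kappa$. ◁

Apply Lemma 3 to the set of vertices of $\mathcal C(\mathcal K)$. For each $\underline P\in\mathcal V'$, choose a certificate and record

1. the sets $\mathcal K_0$ and $\mathcal Z:=\{g:u(\underline P)_g=\underline Pg\}$;
2. the multiset of sign vectors of $p_1,\dots,p_r$, numbering the points according to a fixed order on sign vectors;
3. the incidences of the certificate that involve a gamble outside $\mathcal Z$.

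The true incidences involving elementary events or gambles in $\mathcal Z\cap\mathcal K_0$ are exactly the corresponding zeros of the sign vectors. So the record yields a system of true incidences that contains the certificate. It therefore determines $\underline P|_{\mathcal K_0}$, hence the credal set, and hence $\underline P$.

The first item has at most $4^m$ possibilities. Put $r_0:=\lfloor(m+1)/2\rfloor$, and let $T=O(m^h\log^{3d}m)$ be the bound from Lemma 4. The second item has at most
$$\binom{T+r_0}{r_0}\le\Big(\frac{\mathrm e(T+r_0)}{r_0}\Big)^{r_0}\le m^{(h-1)m/2}(\log m)^{O(m)}$$
possibilities. Each incidence in the third item corresponds to a negative entry of a recorded sign vector. So this item selects at most $(d+1)m$ out of at most $\kappa m$ entries, which can be done in $(\log m)^{O(m)}$ ways. We conclude that
$$\log E(m,n)\le\tfrac{h-1}2\,m\log m+O(m\log\log m).\tag{1}$$

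### 3.4 CONSTRUCTING MANY VERTICES

To match (1), we use a small fraction of the gambles to build an extreme credal set with a large planar shadow. The other gambles are used in pairs, each of which selects one vertex of the shadow.

*Definition 3.* A *frame* consists of a polytope $Q\subseteq\Delta$, a set $Y$ of its vertices, a finite set of gambles $\mathcal K_0$, and gambles $x,y$ such that

- the lower envelope $\underline P_0$ of $Y$ on $\mathcal K_0$ is a vertex of $\mathcal C(\mathcal K_0)$, and $\mathcal M(\underline P_0)=Q$;
- every vertex $v$ of $Q$ satisfies $\langle v,y\rangle=\langle v,x\rangle^2$.

We call $\langle v,x\rangle$ the *abscissa* of $v$, and write $A$ for the number of distinct abscissas. ◁

*Lemma 5 (Large frames).* Let $k\ge4$ be even. For odd $n\ge5$, there is a frame with $|\mathcal K_0|,|Y|=O(k)$ and $A\ge k^h-hk$. For $n=4$, there is one with $|\mathcal K_0|\le k+7$, $|Y|\le6$ and $A=k$. ◁

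Polytopes with such shadows are obtained as deformed products (Amenta & Ziegler 1999), and Bach et al. (2025) construct one whose vertices all project onto a parabola. We use a variant of their polytope. We make it extreme by cutting off a few vertices and applying the triangle-chain argument for indecomposability (Shephard 1963; McMullen 1987).

*Lemma 6 (Independent choices).* Given a frame and an integer $q\ge1$, there is a set $\mathcal K$ of at most $|\mathcal K_0|+2q$ gambles such that $\mathcal C(\mathcal K)$ has at least $\lfloor A/(2q+2|Y|)\rfloor^q$ vertices. ◁

The function $E$ is nondecreasing in $m$, because dropping gambles projects the polytope onto the smaller one. It is nondecreasing in $n$, because duplicating an elementary event leaves the polytope unchanged.

For odd $n\ge5$, take $k:=2\lceil m/\log m\rceil$ and $q:=\lfloor(m-|\mathcal K_0|)/2\rfloor$. Then $q=m/2-O(m/\log m)$, and the base in Lemma 6 is at least a constant times $m^{h-1}/\log^hm$. This matches (1). For even $n\ge6$, use $n-1$, which has the same value of $h$. For $n=4$, the choice $q:=\lfloor k/4\rfloor-6$ gives $2^q$ vertices with $O(k)$ gambles; an exponential upper bound for this case is given with the proofs. Since $h-1=\lfloor(n-3)/2\rfloor$, we have obtained:

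*Theorem 3.* For every fixed $n\ge5$,
$$\log E(m,n)=\frac12\Big\lfloor\frac{n-3}2\Big\rfloor\,m\log m+O(m\log\log m).$$
Furthermore, $E(m,4)=2^{\Theta(m)}$. ◁

## 4 CONCLUSIONS

Theorem 1 supplies the irredundant criterion sought by Quaeghebeur (2010), for all finite sets of gambles. Theorems 2 and 3 show how far apart the two representations of the polytope can be. On a fixed possibility space, the constraints are polynomial in number. The vertices can be exponential in number on four elementary events, and they can grow like a power of $m!$ from five onward.

We have not determined the leading constant in Theorem 2 for odd $n$, the exponential rate for $n=4$, or the second-order term in Theorem 3. Our estimates also assume that $n$ is fixed.

## PROOFS

Besides linear programming duality and the theorems of Carathéodory, Helly and Ramsey, we use two standard bounds. A $d$-polytope with $N$ facets has $O(N^h)$ vertices (the Upper Bound Theorem; see Ziegler 1995). And $N$ affine functions of $s$ real variables have at most $(2N+1)^s$ sign patterns.

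### Lemma 1

For necessity, take expectations in the defining identity with respect to some $p\in\mathcal M(\underline P)$. For an inference constraint, choose $p$ to minimize $f$.

Now let $\underline P$ be incoherent. If $\mathcal M(\underline P)=\emptyset$, Farkas' lemma gives $\lambda,\mu\ge0$ and $c$ with $\sum\lambda_gg+\sum\mu_\omega I_\omega=c$ and $\sum\lambda_g\underline Pg-c>0$. The last expression is linear on the pointed cone of nonnegative dependences $(\lambda,\mu)$ among the directions, so it is positive on an extreme ray. The support of that ray is minimally dependent. It contains a gamble, since otherwise $c>0$ and the expression is negative. So a loss constraint is violated.

Otherwise, some $f$ has a minimizer $p$ on $\mathcal M(\underline P)$ with $\langle p,f\rangle>\underline Pf$. By optimality, $[f]$ lies in the cone generated by the directions of the inequalities tight at $p$, and these do not include the inequality for $f$. Carathéodory's theorem gives a linearly independent positive representation. The resulting inference constraint has left-hand side $\langle p,f\rangle$, so it is violated. ∎

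### Theorem 1

*Essential constraints define facets.* Fix an essential constraint and put $\Gamma:=\Gamma(\mathcal N,S)$. Let $\Gamma^*:=\{z\in V:\langle z,v\rangle\ge0\text{ for all }v\in\Gamma\}$, let $U$ be its span, and let $\pi$ be the orthogonal projection onto $U$. For an inference constraint, $\Gamma$ is pointed and $U=V$. For a loss constraint, $U=\Gamma^*=\Gamma^\perp$. In both cases, every spectator $\phi$ has $[\phi]\notin\Gamma$, and the unit vectors $u_\phi:=\pi[\phi]/\|\pi[\phi]\|$ are defined and distinct.

By separation, each spectator is negative at some point of the relative interior of $\Gamma^*$. Let $W$ consist of one such point per spectator, and let $w_\phi$ minimize $\phi$ over $W$. Choose $\eta>0$ such that the balls in $U$ of radius $2\eta$ around the points of $W$ lie in $\Gamma^*$. Put $z_\phi:=w_\phi-t_\phi u_\phi$. When all $t_\phi=\eta$, the strict Cauchy–Schwarz inequality gives
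$$\langle z_\phi,\phi\rangle<0,\qquad \langle z_\phi,\phi\rangle<\langle z_\psi,\phi\rangle\quad(\psi\ne\phi).$$
These inequalities, and $z_\phi\in\Gamma^*$, persist for $t$ in a neighborhood.

Let $p$ range over a small neighborhood of the barycenter of the face $\Delta_S:=\{p\in\Delta:p|_S=0\}$, within that face. Since $z_\phi(\omega)\ge0$ for $\omega\in S$, all points $p+\varepsilon z_\phi$ lie in $\Delta$ for a fixed small $\varepsilon>0$. Consider the lower envelope of these points and $p$. Its value on a spectator $\phi$ is $\langle p+\varepsilon z_\phi,\phi\rangle$. Its value on any other $g\in\mathcal K$ is $\langle p,g\rangle$, because $[g]\in\Gamma$. So it is coherent and satisfies the constraint with equality.

This envelope is an affine function of $(p,t)$. Varying $t$ changes the values on the spectators independently and leaves the other values fixed. The rank of $p\mapsto(\langle p,g\rangle)_{g\in\mathcal N}$ on $\Delta_S$ is the rank of the directions of $\mathcal N$ modulo the $[I_\omega]$, $\omega\in S$. This is $|\mathcal N|$ for an inference constraint and $|\mathcal N|-1$ for a loss constraint. The total rank is $m-1$ in both cases.

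The same construction with $\mathcal N=S=\emptyset$, treating all gambles as spectators, shows that $\dim\mathcal C(\mathcal K)=m$. So the constraint defines a facet.

*Other constraints do not.* Let a coherent $\underline P$ satisfy an inessential constraint with equality. Then some $p\in\mathcal M(\underline P)$ satisfies
$$\langle p,g\rangle=\underline Pg\quad(g\in\mathcal N),\qquad p|_S=0.\tag{2}$$
Indeed, for an inference constraint (2) holds at every minimizer of $f$, and for a loss constraint it holds on all of $\mathcal M(\underline P)$.

Suppose a spectator has the form $\phi=c'+\sum_{\mathcal N}\lambda'_gg+\sum_S\mu'_\omega I_\omega$ with $\lambda',\mu'\ge0$. Then $p$ minimizes $\phi$, so $\underline P\phi=c'+\sum\lambda'_g\underline Pg$. The remaining possibility is a loss constraint with distinct spectators $\phi,\psi$ such that $\phi-\alpha\psi$ has this form for some $\alpha>0$. Then the expectation of $\phi-\alpha\psi$ is constant on $\mathcal M(\underline P)$, so $\underline P\phi-\alpha\underline P\psi=c'+\sum\lambda'_g\underline Pg$.

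Either way, the face satisfies a second affine equation, which involves a spectator. Its dimension is therefore at most $m-2$. By Lemma 1, all facets come from essential constraints.

*No facet is repeated.* A facet determines its inequality up to positive scaling. The signs of the coefficients determine the kind of constraint, the set $\mathcal N$, and the gamble $f$ if there is one. The defining identity then determines $\mu$, and hence $S$. ∎

### Theorem 2

Call a $d$-subset of $\mathcal K$ *good* if its directions are linearly independent and their cone contains exactly one other direction of $\mathcal K$, which moreover lies in its interior.

An essential constraint is determined by its pair $(\mathcal N,S)$. An essential loss constraint with $|\mathcal N|+|S|\ge d$ has at most two spectators, because $V/\Gamma(\mathcal N,S)$ has dimension at most one. So there are none for $m>n+2$. The number of facets is therefore the number of good subsets plus $O(m^{d-1})$. In particular, $F(m,n)\le(1+o(1))\binom md$.

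*Lower bound for $d=2r+1\ge3$.* Identify $V$ with $\mathbb R^d$. Put $\gamma(t):=(1,t,\dots,t^{d-1})$ and $w:=(0,\dots,0,1)$. For $\sigma=\{t_1<\dots<t_d\}$, Lagrange interpolation gives
$$w=\sum_{i=1}^d\frac{\gamma(t_i)}{\prod_{j\ne i}(t_i-t_j)},$$
and the negative coefficients are those with even $i$. Fix $k\ge d$. For each $r$-subset $\tau$ of $\{1,\dots,k\}$, put $f_\tau:=\sum_{t\in\tau}\gamma(t)+\varepsilon w$.

Let $\varepsilon>0$ be small and $\sigma\subseteq\{1,\dots,k\}$. We claim that $f_\tau$ lies in the interior of the cone on $\gamma(\sigma)$ if $\tau=\{t_2,t_4,\dots,t_{d-1}\}$, and outside this cone otherwise. For $\tau\subseteq\sigma$, this follows from the signs above. For $\tau\not\subseteq\sigma$, use the functional given by the polynomial $\prod_{t\in\tau}(X-t)^2$. It shows that a nonnegative representation of $\sum_{t\in\tau}\gamma(t)$ by $\gamma(\sigma)$ could use only $\gamma(\sigma\cap\tau)$, contradicting linear independence. The cone is closed, so the claim follows.

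The claim is stable under small changes of the $t_i$. Replace each of $1,\dots,k$ by a cluster of $m/k+O(1)$ nearby numbers. Let $\mathcal K$ have as directions their images under $\gamma$ together with the $f_\tau$, avoiding coinciding rays. No $\gamma(t)$ lies in the cone on other points of the curve, as the polynomial $(X-t)^2$ shows. So any $d$ points from distinct clusters form a good subset. This gives $(1+o(1))\binom kd(m/k)^d$ good subsets, and we let $k\to\infty$.

*Lower bound for even $d\ge4$.* Carry out the previous construction in $\mathbb R^{d-1}$, with $(d-1)m/d+O(1)$ cluster points. In $\mathbb R^d$, use the vectors $(\gamma(t),0)$ and $(f_\tau,1)$, together with $m/d+O(1)$ vectors $(sw,1)$ for distinct small $s$.

Consider the cone on $d-1$ points from distinct clusters and one vector $(sw,1)$. It contains $(z,1)$ iff $z-sw$ lies in the cone on the cluster points. That cone contains neither $w$ nor $-w$, whose first coordinates vanish. So these subsets are good. As $m$ and then $k$ tend to infinity, their proportion tends to $(1-1/d)^{d-1}>1/\mathrm e$.

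*Upper bound for even $d\ge4$.* Order the directions, and color each $d$-subset by the sign of its determinant. By Ramsey's theorem, there is $R=R(d)$ such that any $R$ directions include $d+1$ whose $d$-subsets have the same color.

If this color is zero, none of these subsets is good. Otherwise, the dependence among the $d+1$ vectors has alternating signs. Their cone is then triangulated by the $d/2$ simplicial cones that omit an even-numbered vector, and also by the $d/2+1$ that omit an odd-numbered one. None of these cones contains the omitted vector. If all were good, the number of further directions in the whole cone would equal both $d/2$ and $d/2+1$.

So every $R$-subset contains a $d$-subset that is not good. By averaging, the proportion of good subsets is at most $1-1/\binom Rd$. ∎

### Lemma 2

Choose $\mathcal K_0$ inclusion-minimal with $\mathcal M(\underline P|_{\mathcal K_0})=\mathcal M(\underline P)$. Take any vertex $p_0$ of this credal set and, for each $f\in\mathcal K\setminus\mathcal K_0$, a vertex $p_f$ minimizing $f$. For each of these points $p_j$, let $L_j$ be the space of all $\beta\in\mathbb R^{\mathcal K_0}$ for which some $\xi_j\in V$ satisfies
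$$\langle\xi_j,g\rangle=\beta_g\ \text{ for }g\in\mathcal K_0\text{ tight at }p_j,\qquad \xi_j(\omega)=0\ \text{ whenever }p_j(\omega)=0 .$$
As $p_j$ is a vertex, $\xi_j$ is determined by $\beta$.

Let $\beta\in\bigcap_jL_j$, and put $b^t:=\underline P|_{\mathcal K_0}+t\beta$ for small $|t|$. The point $p_j+t\xi_j$ lies in $\mathcal M(b^t)$ and has the same tight inequalities as $p_j$. Hence $p_f+t\xi_f$ minimizes $f$ on $\mathcal M(b^t)$.

Now let $g\in\mathcal K_0$. By minimality, the minimum of $g$ over $\mathcal M(b^t|_{\mathcal K_0\setminus\{g\}})$ is less than $b^t_g$ at $t=0$. This remains so for small $|t|$, because the value of a bounded linear program is continuous on its set of feasible right-hand sides. The same set contains $p_0+t\xi_0$, where the expectation of $g$ is at least $b^t_g$. By convexity, the minimum of $g$ on $\mathcal M(b^t)$ is exactly $b_g^t$.

So the lower envelope of $\mathcal M(b^t)$ on $\mathcal K$ is affine in $t$. Since $\underline P$ is a vertex, $\beta=0$.

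Some $r\le|\mathcal K_0|$ of the $m-|\mathcal K_0|+1$ spaces $L_j$ therefore already intersect in $\{0\}$, and $2r\le m+1$. The system of all incidences of the corresponding points has a unique solution. It has $|\mathcal K_0|+dr\le(d+1)m$ unknowns, so that many equations suffice. ∎

### Lemma 3

We may assume that $m$ is large. Put $\delta:=1/\log m$ and $L:=(d+1)\delta^{-1}\log(m+n)$. We shrink $\mathcal V$ a bounded number of times, each time by a factor of at most $2^{O(m)}$. Fixing a subset of $\mathcal K$ costs such a factor. So does fixing the signs of $m^{O(1)}$ affine functions of $O(\delta m)$ variables.

A *basis* $B$ is a pair $(\mathcal N,S)$ whose vectors form a basis of $V$. It determines the point $v_B(\underline P)\in\operatorname{aff}\Delta$ that satisfies (2), and this point is affine in $\underline P|_{\mathcal N}$. There are at most $(m+n)^d$ bases.

*Sampling.* We start with the ε-net argument of Haussler & Welzl (1987). Given $\underline P$, draw $\lceil\delta m\rceil$ gambles independently and uniformly. A point that violates more than $L$ inequalities $\langle p,g\rangle\ge\underline Pg$ satisfies all drawn ones with probability at most $\mathrm e^{-\delta L}=(m+n)^{-d-1}$. By a union bound over the bases, there is a set $\mathcal R$ of at most $\lceil\delta m\rceil$ gambles such that each vertex of $\mathcal M(\underline P|_{\mathcal R})$ violates at most $L$ inequalities. Shrink $\mathcal V$ so that $\mathcal R$ is common to all its members.

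Let $\mathcal B$ be the set of bases with $\mathcal N\subseteq\mathcal R$ and $v_B(\underline P)\in\mathcal M(\underline P|_{\mathcal R})$. These give exactly the vertices of that polytope. Each $g\in\mathcal K$ weakly orders $\mathcal B$ by the values $\langle v_B(\underline P),g\rangle$. The set $\mathcal B$ and these orders are determined by the signs of $m^{O(1)}$ affine functions of $\underline P|_{\mathcal R}$. Shrink $\mathcal V$ so that they are common too.

*Quantiles.* The set $D_g(\underline P):=\{B\in\mathcal B:\langle v_B(\underline P),g\rangle<\underline Pg\}$ is an initial segment of the order for $g$, closed under ties. It is not all of $\mathcal B$, because $\mathcal M(\underline P)\ne\emptyset$. Let $D_g$ be the largest tie-closed initial segment that is contained in $D_g(\underline P)$ for at least a fraction $\delta$ of $\mathcal V$. Averaging over $\mathcal V$ shows that each $B$ belongs to $D_g$ for at most $L/\delta$ gambles $g$.

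For each $g$, the fraction of $\mathcal V$ with $D_g(\underline P)\not\subseteq D_g$ is less than $\delta$. By Markov's inequality, the set $\mathcal X:=\{g:D_g(\underline P)\not\subseteq D_g\}$ has at most $2\delta m$ elements for at least half of $\mathcal V$. Shrink $\mathcal V$ so that $\mathcal X$ is common and obeys this bound.

*The vectors $u(\underline P)$.* Fix a least element $B_g$ of $\mathcal B\setminus D_g$ in the order for $g$, and put
$$u(\underline P)_g:=\begin{cases}\underline Pg,&g\in\mathcal X,\\ \langle v_{B_g}(\underline P),g\rangle,&g\notin\mathcal X.\end{cases}$$
For $g\notin\mathcal X$ we have $B_g\notin D_g(\underline P)$, so $u(\underline P)\ge\underline P$.

A point $p\in\mathcal M(\underline P)$ is a convex combination of at most $d+1$ points $v_B(\underline P)$ with $B\in\mathcal B$. If $\langle p,g\rangle<u(\underline P)_g$, then $g\notin\mathcal X$ and one of these bases lies in $D_g$. So $p$ has depth at most $\kappa:=\lfloor(d+1)L/\delta\rfloor=O(\log^3m)$.

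Finally, by Helly's theorem, a candidate sign vector occurs iff every $d+1$ of its conditions can be met simultaneously. By Fourier–Motzkin elimination, each such question is decided by the signs of a bounded number of affine functions of $u$. Since $u(\underline P)$ is a fixed affine function of $\underline P|_{\mathcal R\cup\mathcal X}$, one more shrinking makes the set of sign vectors common. ∎

### Lemma 4

Choose a witness $p$ for each sign vector. Relax all $m+n$ inequalities by small generic positive amounts, so that the hyperplanes through any point of $\operatorname{aff}\Delta$ have independent normals. Let $\Delta'$ be the enlarged simplex.

Let $Z$ index the zero entries of the sign vector of $p$, and let $\Phi$ be the intersection of the original hyperplanes in $Z$, with $\Phi=\operatorname{aff}\Delta$ if $Z=\emptyset$. The relaxed inequalities in $Z$ define a nonempty polyhedron, whose minimal faces are translates of $\Phi$ close to $\Phi$. Take $p'$ close to $p$ on such a face. Its new signs agree with those of $p$ outside $Z$ and are nonnegative on $Z$. So $p'\in\Delta'$, and the depth is unchanged.

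The new zero entries determine $\Phi$, and $Z$ consists of all original hyperplanes containing $\Phi$. So the new sign vector determines the old one.

Each face of the new arrangement in $\Delta'$ has in its closure a vertex of no greater depth, and each vertex is incident with at most $3^d$ faces. It remains to count the vertices in $\Delta'$ of depth at most $\kappa$. Keep each gamble's inequality independently with probability $\rho:=1/(\kappa+1)$. Each such vertex becomes a vertex of the resulting polytope in $\Delta'$ with probability at least $\rho^d(1-\rho)^\kappa\ge\rho^d/\mathrm e$. That polytope has $O(m^h)$ vertices, and the bound follows. ∎

### Lemma 5

*Reduction to a rigidity property.* Any $d$-polytope can be mapped affinely and bijectively onto a polytope $Q\subseteq\Delta$ that touches every facet of $\Delta$: embed it in $\operatorname{aff}\Delta$ and apply a homothety. Its coordinate functions then become expectations of gambles.

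Let $Y$ be a set of vertices that meets every facet of $Q$ and every facet of $\Delta$. Let $\mathcal K_0$ contain an inner normal of each facet of $Q$ and, for each $v\in Y$, a gamble $f_v$ minimized on $Q$ only at $v$. Then $\mathcal M(\underline P_0)=Q$.

Suppose $\underline P_0=\frac12(\underline P'+\underline P'')$ with both terms coherent. For $v\in Y$, let $v'$ and $v''$ minimize $f_v$ on their respective credal sets. The midpoint lies in $Q$ and minimizes $f_v$, so it equals $v$. Hence every inequality tight at $v$ for $\underline P_0$, including those of $\Delta$, is tight at $v'$ for $\underline P'$.

It suffices to find $\alpha\in\mathbb R$ and $t\in\mathbb R^\Omega$ with $\alpha+\sum_\omega t(\omega)=1$ and
$$\underline P'g=\alpha\underline P_0g+\langle t,g\rangle\quad\text{for all facet normals }g.\tag{3}$$
Indeed, a vertex is determined by its facets, so (3) gives $v'=\alpha v+t$ for all $v\in Y$. Choosing $v$ with $v(\omega)=0$ gives $t(\omega)=0$. So $t=0$, $\alpha=1$ and $\underline P'=\underline P_0$, which shows that $\underline P_0$ is a vertex.

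*The case $n=4$.* Take the pyramid with base vertices $(s,s^2,0)$, $s=0,\dots,k-1$, and apex $(0,0,1)$. Let $x,y$ be the first two coordinates. Let $Y$ consist of the apex $v$, one base vertex, and one vertex on each facet of $\Delta$. With $t:=v'-\alpha v$, equation (3) holds for the side facets whatever $\alpha$ is. Since $v$ is not on the base, $\alpha$ can be chosen so that (3) holds for the base too.

*The case $d=2h\ge4$.* For $|\xi|\le\frac14$ and $\zeta\in\mathbb R$, consider the convex $k$-gon with vertices
$$(a_s,\ a_s^2+\zeta-\xi^2),\qquad a_s:=s+(-1)^s\xi,\qquad s=0,\dots,k-1 .$$
These vertices are affine in $(\xi,\zeta)$. The edge slopes are $a_s+a_{s+1}=2s+1$ and, as $k$ is even, $a_0+a_{k-1}=k-1$. So the polygon is given by $k$ inequalities with fixed normals and right-hand sides affine in $(\xi,\zeta)$.

Put $x_0=y_0=0$. Define $Q_0\subseteq\mathbb R^{2h}$ by imposing these inequalities on $(x_j,y_j)$ for $j=1,\dots,h$, with
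$$\xi=x_{j-1}/(4k),\qquad\zeta=y_{j-1}/(4k)^2 .$$
By induction $|x_j|\le k$, so $|\xi|\le\frac14$ throughout.

At most two inequalities can be tight for each $j$. The vertices of $Q_0$ thus correspond to the choices $(s_1,\dots,s_h)\in\mathbb Z_k^h$ of one polygon vertex for each $j$. The polytope is simple, and two vertices are adjacent iff their labels differ by some $\pm\mathbf e_j$. At a vertex, $y_j=x_j^2$ by induction, and $x_j$ determines both $s_j$ and $x_{j-1}$. With $x:=x_h$ and $y:=y_h$, we obtain $k^h$ distinct abscissas.

Let $T:=\{i(\mathbf e_1+\mathbf e_j):i\in\mathbb Z_k,\ 2\le j\le h\}$. These labels have even coordinate sum, so no two are adjacent. Obtain $Q$ by cutting off each $\tau\in T$ with the hyperplane through its $d$ neighbors. The cut removes only the simplex spanned by $\tau$ and its neighbors, except for the base $F_\tau$. The neighbors survive all cuts, so $F_\tau$ is a simplex facet of $Q$. The vertices of $Q$ are therefore those of $Q_0$ outside $T$, and $A\ge k^h-hk$.

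Place $Q$ in $\Delta$ as above. Let $Y$ consist of the vertices of all $F_\tau$ and one vertex on each facet of $\Delta$. Then $|Y|,|\mathcal K_0|=O(k)$. Every label coordinate takes all $k$ values on the vertices of the $F_\tau$, so these vertices meet every facet of $Q$.

If $v,w\in Y$ span an edge of $Q$, their common facets force $v'-w'$ to be a multiple of $v-w$. On the sides of a triangle, the three multipliers coincide. So on each $F_\tau$ we have $v'=\alpha v+t$ for a single pair $(\alpha,t)$. The simplices $F_\tau$ and $F_{\tau+\mathbf e_1+\mathbf e_j}$ share the vertices $\tau+\mathbf e_1$ and $\tau+\mathbf e_j$, and such steps within $T$ link every $\tau$ to $0$. Hence $(\alpha,t)$ is the same for all these simplices, and $\alpha+\sum_\omega t(\omega)=1$ because $v,v'\in\Delta$. As their vertices meet every facet, (3) follows. ∎

### Lemma 6

Put $w:=\lfloor A/(2q+2|Y|)\rfloor$, and assume $w\ge1$. Form $q+|Y|$ disjoint blocks of $2w$ consecutive abscissas, and keep $q$ blocks that contain no abscissa of a point of $Y$. Let $c_i$ be the midpoint of the smallest and largest abscissas of block $i$. Some $w$ abscissas of this block lie strictly on one side of $c_i$; call them *eligible*. Choose $c_i'$ strictly between $c_i$ and all eligible abscissas.

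The gamble $\ell_c:=y-2cx+c^2$ has expectation $(a-c)^2$ at a vertex with abscissa $a$. Let $\mathcal K$ consist of $\mathcal K_0$ and all $\ell_{c_i}$ and $\ell_{c'_i}$. For any choice of eligible $a_1,\dots,a_q$, let $\underline P$ be the lower envelope on $\mathcal K$ of
$$M:=\{p\in Q:\langle p,\ell_{c_i}\rangle\ge(a_i-c_i)^2\text{ for all }i\}.$$
The $i$th inequality holds at every vertex of $Q$ whose abscissa is outside block $i$. So $M$ contains $Y$ and, for each $i$, the face $Q_i:=\{p\in Q:\langle p,\ell_{a_i}\rangle=0\}$, which is spanned by the vertices with abscissa $a_i$. Consequently $\underline P$ extends $\underline P_0$, $\underline P\ell_{c_i}=(a_i-c_i)^2$, and $\mathcal M(\underline P)=M$. The $w^q$ choices thus give distinct lower previsions.

Up to a constant, $\ell_{c_i'}$ is a strict convex combination of $\ell_{c_i}$ and $\ell_{a_i}$. Both are minimized over $M$ on $Q_i$, the latter only there. So the set of minimizers of $\ell_{c_i'}$ on $M$ is exactly $Q_i$.

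Suppose $\underline P=\frac12(\underline P'+\underline P'')$ with both terms coherent. Both extend the vertex $\underline P_0$, so their credal sets lie in $Q$. Take a minimizer of $\ell_{c_i'}$ in each. Their midpoint minimizes $\ell_{c_i'}$ on $M$, so it lies in $Q_i$. As $Q_i$ is a face of $Q$, both minimizers lie in $Q_i$.

It follows that $\underline P'$ and $\underline P''$ agree with $\underline P$ on $\ell_{c_i'}$ and are at most $\underline P$ on $\ell_{c_i}$. Their average is $\underline P$, so they agree with it there as well. Hence $\underline P$ is a vertex. ∎

### Theorem 3: the upper bound for $n=4$

By Lemma 2, a vertex $\underline P$ is determined by $\mathcal K_0$ and the sets of inequalities tight at the vertices of $\mathcal M(\underline P)$. These sets are determined by the normal fan of $\mathcal M(\underline P)$ and the list of facets of $\Delta$ that it touches. So it suffices to count normal fans.

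If $\dim\mathcal M(\underline P)\le2$, the fan is determined by which of the $m+4$ inequalities are equalities on $\mathcal M(\underline P)$ and which define its facets. This leaves $2^{O(m)}$ possibilities.

In dimension three, the fan is determined by a crossing-free graph of geodesic arcs on the unit sphere of $V$, with nodes among at most $m+4$ fixed points. A sufficiently small perturbation of these points into general position keeps all these finitely many graphs crossing-free. Ajtai et al. (1982) proved that any planar drawing of a graph on $N$ nodes has $2^{O(N)}$ crossing-free subgraphs. Apply this to the stereographic projection of the complete geodesic graph on the perturbed points. ∎
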